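# Topology Inference with Low-Order Cumulants: The Möbius Completion Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Möbius Inference Algorithm of Smith, Jafarpour, Swami, and Bullo recovers the routing matrix of $n$ monitor paths from delay cumulants of order $n$, in exponential time. We show that the order needed is governed by how often two paths meet. Suppose that each path has at most $h$ links and that any two paths share at most $c$ contiguous segments. Under the same assumptions on the delays, we recover the routing matrix in randomized time polynomial in $n$ and $h$, from cumulants of a single order
$$k\le\min\{\lfloor\log_2h\rfloor+2,\ \log_2(c\log_2 2c)+O(1)\}.$$
This order is within four of optimal for all $h$ and $c$, and it is exactly optimal for unrestricted routing matrices. For unique shortest paths in an undirected network, order four suffices, as does order three if the delays are positively skewed. The same number governs the cost of inference from data: for exponential delays and fixed $c$, the minimax sample size is $h^{k+O(1)}\log n$, with an absolute constant in the exponent.

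## I. Introduction

Topology inference asks which links are shared by which monitor paths, given only end-to-end measurements. Smith, Jafarpour, Swami, and Bullo [1] solved this problem for arbitrary routing. Their Möbius Inference Algorithm (MIA) evaluates one cumulant of order $n$ for every subset of the $n$ paths and then inverts over the subset lattice. Both the order and the running time are prohibitive for all but a few paths. The same authors propose a low-order heuristic, which performs well in their experiments but has no recovery guarantee. This paper determines, up to an additive constant, the order that is really required, and attains it efficiently.

*Literature Review.* Second-order statistics suffice for multicast trees [2] and, under routing conditions, for measurements between all pairs of hosts [3]. For general routing, Lin et al. [4] group links by the set of paths that use them. Huang and He [5] give polynomial-complexity algorithms for inferring such sharing information in overlay networks.

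The inversion in MIA is a sparse Möbius transform. Fast algorithms for this transform [6], [7] economize on the number of evaluations. They do not limit the size of the evaluated sets, which in our setting is the cumulant order. It is classical that a sparse signed measure on the Boolean cube is determined by its moments of logarithmic degree [8]; see also [9], [10]. Identifiability from order about $\log_2h$ follows from this fact, and we do not claim it as new. For worst-case supports, tensor methods such as [11] use about twice that degree. Our observation about order three is a weighted relative of a theorem of Fulkerson and Gross on interval matrices [12].

Our algorithm borrows majority voting and the counting of leading monomials from algebraic decoding [13]. It also uses flat extensions of moment matrices [14], the Buchberger–Möller procedure [15], and rank growth by counterexamples from automata learning [16].

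*Contributions.* First, we bound the cumulant order in terms of the number $c$ of shared segments alone, whatever the number or length of the paths. We know of no earlier bound of this kind. Our Möbius Completion Algorithm (MCA) works at this order in polynomial time, with an exponent that does not depend on $c$ or $h$. As in [1], link cumulants may have either sign and may cancel. Since $c\le h$ is no restriction, the result covers every instance treated by Theorem 1 of [1].

Second, we show that no method can lower the order by more than four.

Third, we show that the order is also the exponent of $h$ in the minimax sample size, up to an additive constant. When link cumulants are positive, an efficient estimator attains our upper bound.

*Organization.* Section II sets up the model. Section III presents MCA for exact cumulants, and Section IV gives lower bounds on the order. Section V treats finite samples. Proofs are in the appendices.

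## II. Modeling and Preliminaries

### A. Model

There are $n\ge2$ monitor paths, with delay vector $\mathbf V=\mathbf R\mathbf U$. The link delays $U_\ell$ are independent. The unknown routing matrix $\mathbf R\in\{0,1\}^{n\times m}$ has nonzero columns and is to be recovered up to a permutation of columns. Physical links used by exactly the same paths are merged into one link. Graphs may have parallel links.

**Definition (Length and Segment Number).** The matrix $\mathbf R$ has *length* at most $h$ if every path has at most $h$ links. It has *segment number* at most $c$ if the links of each path $p$ can be ordered so that those used by any other given path form at most $c$ consecutive runs.

The orderings are not known to the experimenter. In a graph, one may take the order of traversal, and merging links does not increase the number of runs. Unique shortest paths in an undirected graph have $c=1$. Simple paths made of at most $a$ such pieces, as in routing through waypoints, have $c\le a^2$. Every matrix of length at most $h$ has segment number at most $h$.

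Our order is
$$k(h,c)=\min\{k\ge2:\ 2^{k-1}>\min(h,2ck)\}.\tag{1}$$
Thus $k(h,c)\le k(h,h)=\lfloor\log_2h\rfloor+2$, and $k(h,c)\le\log_2(c\log_22c)+O(1)$. For example, $c\le4$ gives $k\le7$ for every $h$.

### B. Preliminaries and Notation

For a signed measure $\mu$ on a Boolean cube, write $\mu[\phi]=\sum_z\mu(z)\phi(z)$. Its *atoms* are the points of nonzero mass, and they form its support. Its *moments* are the numbers $\mu[x^T]$, where $x^T=\prod_{i\in T}x_i$ has degree $|T|$. Products are reduced using $x_i^2=x_i$.

The *patterns* of a set of points on $T$ are their restrictions to the coordinates $T$. By Möbius inversion, the points whose pattern on $T$ has ones exactly on $Y\subseteq T$ have total mass
$$\sum_{Y\subseteq Z\subseteq T}(-1)^{|Z|-|Y|}\mu[x^Z].\tag{2}$$

### C. Cumulants

Fix an order $k$ and let $w_\ell=\kappa_k(U_\ell)$. For each path $p$, let $\mu_p$ be the measure on $\{0,1\}^{n-1}$ with one atom for each link $\ell$ of $p$. This atom has mass $w_\ell$ and is located at column $\ell$ of $\mathbf R$ with entry $p$ deleted. Recovering $\mathbf R$ amounts to recovering the supports $X_p$ of these measures.

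To an affine form $L(x)=a_0+\sum_{q\ne p}a_qx_q$, associate the variable $V_L=a_0V_p+\sum_{q\ne p}a_qV_q$. Multilinearity and independence give
$$\kappa(V_p,V_{L_1},\dots,V_{L_{k-1}})=\mu_p[L_1\cdots L_{k-1}].\tag{3}$$
In particular, for $|T|<k$, the moment $\mu_p[x^T]$ is the *common cumulant* $f_k(T\cup\{p\})$ of [1].

In Section III, arithmetic is exact and each evaluation of (3) has unit cost. MIA evaluates cumulants only of the path delays themselves, whereas (3) allows linear combinations. We therefore also give a variant that uses only common cumulants.

### D. Assumptions

**Assumption 1 (Distinct Links).** The columns of $\mathbf R$ are distinct.

**Assumption 2 (Nonzero Cumulants).** At the order $k$ in use, $\kappa_k(U_\ell)$ exists and is nonzero for every link.

These are the assumptions of [1, Theorem 1], except that the second is imposed there at all orders $2,\dots,n$.

## III. Theoretical Foundations

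MCA treats one path at a time. Write $\mu=\mu_p$ and $X=X_p$. On real functions on $X$, the symmetric form $\langle\phi,\psi\rangle=\mu[\phi\psi]$ is nondegenerate, though possibly indefinite.

The algorithm keeps a list $B$ of monomials of degree less than $k$ whose Gram matrix is nonsingular. Hence $|B|\le h$. Let $W$ be their span and $\pi$ the orthogonal projection onto $W$. Define
$$S(\phi,\psi)=\langle\phi,\psi-\pi\psi\rangle=\langle\phi,\psi\rangle-\langle\pi\phi,\pi\psi\rangle,$$
$$\partial B=\{1\}\cup\{x_ib:\ b\in B,\ i\ne p\}.$$
A *witness* is a pair of monomials of degree at most $2k$ with $S(\phi,\psi)\ne0$.

Let $u=\pi1$, and let $M_i:W\to W$ be the map $v\mapsto\pi(x_iv)$. When these maps commute, put $M^T=\prod_{i\in T}M_i$ and $d(T)=x^T-M^Tu$.

Order sets by the weight $\omega(T)=\sum_{i\in T}(1+2^{-i})$. Distinct sets have distinct weights, and smaller sets come first. Call $T$ *standard* if $M^Tu$ is not in the span of the vectors $M^Zu$ for earlier sets $Z$.

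> **Algorithm 1: Möbius Completion Algorithm (MCA)**
>
> For each path $p$, start with $B=\emptyset$ and repeat the following round. If a test fails, find a witness, enlarge $B$, and begin a new round.
>
> 1. *Completion.* Test whether $S$ vanishes on $\partial B\times\partial B$. Here and below, obtain moments of degree $k$ or more from Lemma 2.
> 2. *Inversion.* Compute the measure $\nu$ defined by $\nu[x^T]=\langle u,M^Tu\rangle$.
> 3. *Verification.*
>    - (a) Test whether $\langle b,d(T)\rangle=0$ for all $b\in B$ and all standard $T$ with $|T|\le k$.
>    - (b) Draw affine forms $L_1,\dots,L_{k-1}$ with independent uniform coefficients in $\{1,\dots,\lceil n(h+1)k/\delta\rceil\}$. Test whether $(\mu-\nu)[L_1\cdots L_{k-1}]=0$.
> 4. If all tests pass, record each atom of $\nu$ as a column, with a one inserted at position $p$, and move to the next path.
>
> Return the distinct recorded columns.

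**Theorem 1 (Analysis of MCA).** *Let $\mathbf R$ have length at most $h$ and segment number at most $c$. Let $k=\min\{n,k(h,c)\}$, and suppose that Assumptions 1 and 2 hold.*

1. *MCA uses only cumulants of order $k$ and returns $\mathbf R$ with probability at least $1-\delta$. Its running time is bounded by a fixed polynomial in $n$, $h$, and $\log(1/\delta)$.*
2. *A deterministic variant uses only the common cumulants $f_k(P)$ with $|P|\le k$, and returns $\mathbf R$ in time $n^{k+O(1)}h^{O(1)}$.*
3. *If $c=1$, then $\mathbf R$ can be recovered in deterministic polynomial time from the common cumulants of order four, provided Assumption 2 holds at that order. If $\kappa_3(U_\ell)>0$ for every link, order three suffices.*

The experiments of [1] use shortest paths and gamma delays. Statement 3 shows that order three, which sufficed there when cumulants were exact, carries all the information in that setting.

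The next three subsections analyze the stages, with $k$ as in the theorem.

### A. Completion Stage

Along a path, each other path enters and leaves only a few times. Most terms of the Möbius inversion (2) must therefore vanish, and these zeros determine the moments that were not measured.

**Lemma 2 (Properties of the Completion Stage).**

1. *On any $t\ge1$ coordinates, $X$ has at most $\min(h,2ct)$ patterns, of which at most $2ct-1$ are nonzero. On any $t\ge k$ coordinates, it has fewer than $2^{t-1}$ patterns.*
2. *Any moment $\mu[x^T]$ can be computed from moments of degree less than $k$ in $2^{O(|T|)}$ operations.*
3. *Given a witness, one can add one or two monomials of degree less than $k$ to $B$, keeping its Gram matrix nonsingular, in polynomial time.*

### B. Inversion Stage

Once the first test passes, the maps $M_i$ behave like Boolean coordinates. Their joint eigenvalues give a candidate support.

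**Lemma 3 (Properties of the Inversion Stage).** *Suppose that $S$ vanishes on $\partial B\times\partial B$.*

1. *The maps $M_i$ are commuting idempotents. The measure $\nu$ has at most $h$ atoms and can be computed in polynomial time.*
2. *If $\phi$ is a monomial of degree less than $k$, $|T|\le k$, and $\langle\phi,d(T)\rangle\ne0$, then a witness can be found in polynomial time.*

### C. Verification Stage

The candidate $\nu$ need not have a small segment number. So uniqueness within the model class does not show that agreement of low-order moments forces $\nu=\mu$. Test (a) closes this gap, and it is the reason that the order does not double.

**Lemma 4 (Properties of the Verification Stage).**

1. *Both tests run in polynomial time, and a failure of either yields a witness in polynomial time.*
2. *If test (a) passes, and $\mu$ and $\nu$ have the same moments of degree less than $k$, then $\nu=\mu$.*

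### D. Detailed Example

We illustrate the completion stage with $n=4$, $h=3$, and $k=3$. Let path $p$ have three links, with patterns $110$, $111$, $011$ and third cumulants $1$, $2$, $-1$. The observed moments of $x_1,x_2,x_3$ are $3,2,1$. Those of $x_1x_2,x_1x_3,x_2x_3$ are also $3,2,1$.

Write $t$ for the unobserved moment of $x_1x_2x_3$. Formula (2) gives:

| Pattern | 111 | 110 | 101 | 011 | 100 | 010 | 001 |
|---|---|---|---|---|---|---|---|
| Mass | $t$ | $3-t$ | $2-t$ | $1-t$ | $t-2$ | $t-2$ | $t-2$ |

At least four of these seven masses must vanish. This forces $t=2$ and recovers all three links.

## IV. Lower Bounds on the Cumulant Order

A cumulant of order less than $j$ involves fewer than $j$ paths. To rule out all such cumulants, it suffices to match the corresponding marginal distributions.

**Theorem 5 (Necessary Orders).** *In each case below, there are two different routing matrices for which every set of fewer than $j$ paths has the same joint delay distribution.*

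1. *Here $j=\min\{n,\lfloor\log_2h\rfloor+2\}$. The matrices have length at most $h$, and all link delays are unit exponentials.*
2. *Here $h\ge2$ and $n\ge j=\max\{2,k(h,c)-4\}$. The matrices come from simple paths in a graph and have segment number at most $c$. Each path has at most $h$ physical links, all with unit exponential delays.*

Statement 1 shows that Theorem 1 is exactly optimal for unrestricted routing matrices. The case $n=3$, $h=2$ has $c=1$, so the order three in Theorem 1 is also optimal. Statement 2 shows that, for long paths, the best order is $\log_2(c\log_22c)+O(1)$.

## V. From Distributions to Data

We now observe $N$ independent samples of $\mathbf V$, and we take $k=k(h,c)$. The main issue is how much the inversion amplifies errors.

Call a signed measure *$k$-thin* if its support has fewer than $2^k$ patterns on any $k$ coordinates, and at most $2^kt$ patterns on any $t\ge1$ coordinates.

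**Lemma 6 (Stability).** *There is an absolute constant $C$ such that every $k$-thin measure $\rho$ with at most $s$ atoms satisfies*
$$\max_z|\rho(z)|\le2^{Ck^{3/2}}s^3\max_{|T|<k}|\rho[x^T]|.$$

The proof builds on the partial identification idea of Wigderson and Yehudayoff [9]. The linear bound on patterns is what makes the amplification polynomial in $s$.

**Theorem 7 (Recovery from Samples).** *Let $\mathbf R$ have distinct columns, length at most $h$, and segment number at most $c$. Suppose that $|\kappa_k(U_\ell)|\ge\gamma>0$ for every link and that $\mathrm E|V_p-\mathrm EV_p|^{2k}\le\sigma^{2k}$ for every path. Given these bounds, an estimator recovers $\mathbf R$ with probability at least $1-\delta$ from*
$$N=2^{O(k^{3/2})}\,h^6\,\sigma^{2k}\gamma^{-2}\log(n/\delta)$$
*samples. If every $\kappa_k(U_\ell)$ is positive, the estimator can be made to run in time polynomial in $n$, $N$, and $h^k$.*

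To state a matching lower bound, consider networks with $n$ paths and segment number at most $c$. Let each path have at most $h$ physical links, with independent unit exponential delays. Let $N^*(n,h,c)$ be the least sample size with which some estimator recovers every such routing matrix with probability at least $9/10$.

**Theorem 8 (Minimax Sample Size).** *For $h$ above an absolute constant, all $c\ge1$, and all $n\ge k$,*
$$k^{-O(k)}\,h^{k-4}\log n\ \le\ N^*(n,h,c)\ \le\ 2^{O(k^{3/2})}\,h^{k+6}\log n .$$

Hence, for each fixed $c$, the sample size is polynomial in $h$, of degree $\log_2(c\log_22c)+O(1)$. The lower bound applies to all estimators, whether or not they use cumulants.

## VI. Conclusion

The number of times that two paths meet determines, up to an additive constant, both the cumulant order needed for topology inference and the exponent of its sample size. With exact cumulants, MCA attains this order in polynomial time under the assumptions of MIA.

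Some questions remain open. The exact order for each $c$ is unknown. Our finite-sample estimator is efficient only for positive link cumulants. The constants in Section V are large, and we have not evaluated the methods numerically.

## Appendix A: Proofs from Section III

**Proof of Lemma 2.**

*Statement 1.* List the patterns of the links of $p$ in the order given by the definition of the segment number. Append a zero pattern at each end. Each of the $t$ coordinates changes at most $2c$ times, so the list has at most $2ct+1$ constant blocks. The first and last blocks are zero. Hence there are at most $2ct-1$ nonzero patterns and at most $2ct$ patterns in all. The bound $h$ is immediate.

If $k=n$, there is no set of $k$ coordinates. Otherwise, (1) gives fewer than $2^{k-1}$ patterns on any $k$ coordinates. Each further coordinate at most doubles the count.

*Statement 2.* Let $|T|\ge k$, and suppose that the moments of all proper subsets of $T$ are known. For each nonempty $Y\subseteq T$, setting (2) to zero gives a proposed value of $\mu[x^T]$. This value is correct whenever the pattern $Y$ is absent from $X$. At most $2^{|T|-1}-1$ of the $2^{|T|}-1$ nonzero patterns are present, so a strict majority of the proposals are correct. Apply this rule to the subsets of $T$ in increasing size.

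*Statement 3.* If $|T|\ge k$, some pattern on $T$ is absent. Its indicator vanishes on $X$ and has top term $\pm x^T$. By induction, every monomial is therefore, on $X$, a linear combination of its divisors of degree less than $k$.

By bilinearity, a witness has divisors $\phi,\psi$ of degree less than $k$ with $S(\phi,\psi)\ne0$. Find them by enumeration. If $S(\phi,\phi)\ne0$, add $\phi$ to $B$. Otherwise, if $S(\psi,\psi)\ne0$, add $\psi$. Otherwise add both. In each case the Schur complement of the old Gram matrix is nonsingular, so the new Gram matrix is nonsingular.

All moments used here and below have degree $O(k)$. Each costs $2^{O(k)}$ operations, which is polynomial in $h$ because $k\le\log_2h+2$. ∎

**Proof of Lemma 3.**

*Statement 1.* Each $M_i$ is self-adjoint. For $v,v'\in W$ we have $S(x_iv',x_jv)=0$, so
$$\langle v',M_iM_jv\rangle=\langle\pi(x_iv'),\pi(x_jv)\rangle=\mu[x_ix_jvv'].$$
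The right side is symmetric in $i$ and $j$. For $i=j$ it equals $\langle v',M_iv\rangle$. Nondegeneracy on $W$ gives $M_iM_j=M_jM_i$ and $M_i^2=M_i$.

Split $u$ successively by the complementary projections $M_i$ and $I-M_i$, discarding zero vectors. At each step the retained vectors lie in distinct joint eigenspaces, so there are at most $\dim W\le h$ of them. At the end, $u=\sum_zu_z$ with $M_iu_z=z_iu_z$. Then $\nu(z)=\langle u,u_z\rangle$.

*Statement 2.* We have $d(\emptyset)=1-\pi1$. For $i\notin T$ and $v=M^Tu$,
$$d(T\cup\{i\})=x_i\,d(T)+\bigl(x_iv-\pi(x_iv)\bigr).$$
By induction, $d(T)$ is a linear combination of functions $x^Z(\psi-\pi\psi)$ with $Z\subseteq T$ and $\psi\in\partial B$. Thus $\langle\phi,d(T)\rangle\ne0$ implies $S(\phi x^Z,\psi)\ne0$ for one such pair. Enumeration finds this witness. ∎

**Proof of Lemma 4.** Let $\Delta$ be the family of standard sets. Their vectors $M^Tu$ are linearly independent, so $|\Delta|\le h$. We will use the inequality $\omega(Z\cup Z')\le\omega(Z)+\omega(Z')$, which is an equality for disjoint sets.

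*Statement 1.* Suppose that $Z\subseteq T$ is not standard. Applying $M^{T\setminus Z}$ to the linear relation for $M^Zu$ shows that $T$ is not standard. So $\Delta$ is closed under taking subsets. Its members of size at most $k$ can be found in increasing order by testing $\emptyset$ and the one-element extensions of members already found. There are at most $nh+1$ candidates. If test (a) fails, Lemma 3 supplies a witness.

Test (b) needs one evaluation of (3) and a sum over the atoms of $\nu$. Suppose that it fails. By linearity, we can replace $L_1$ by one of the functions $1,x_i$ while keeping the value nonzero. Do the same for $L_2,\dots,L_{k-1}$. After $O(nk)$ evaluations we obtain a set $T$ with $|T|<k$ and
$$0\ne(\mu-\nu)[x^T]=\langle1,x^T\rangle-\langle1,M^Tu\rangle=\langle1,d(T)\rangle.$$
Lemma 3 again supplies a witness.

*Statement 2.* Test (a) gives $\pi x^T=M^Tu$ for every $T\in\Delta$ with $|T|\le k$. These monomials are therefore linearly independent on $X$.

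If $\Delta$ contained a set of size $k$, its subsets would give $2^k$ independent functions of fewer than $2^{k-1}$ patterns. So all members of $\Delta$ have size less than $k$, and the whole family $\{x^T:T\in\Delta\}$ is independent on $X$.

Let $\Delta_X$ consist of the sets $T$ for which $x^T$ is not, on $X$, a combination of earlier monomials. These monomials are also independent on $X$.

Suppose that $\rho=\mu-\nu$ is nonzero. Let $T$ be the first set with $\rho[x^T]\ne0$. By hypothesis, $|T|\ge k$. We claim that
$$Z\in\Delta_X\quad\text{or}\quad T\setminus Z\in\Delta\qquad\text{for every }Z\subseteq T.$$
If this fails for some $Z$, there is a polynomial $\phi$ with leading term $x^Z$ that vanishes on $X$. There is also a polynomial $\psi$ with leading term $x^{T\setminus Z}$ such that $\psi(M)u=0$. Then $\mu[\phi\psi]=0$ and $\nu[\phi\psi]=\langle u,\phi(M)\psi(M)u\rangle=0$. But $\phi\psi$ equals $x^T$ plus earlier monomials, so $\rho[\phi\psi]=\rho[x^T]\ne0$. This proves the claim.

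The claim gives
$$2^{|T|}\le|\Delta_X\cap2^T|+|\Delta\cap2^T|.$$
By independence, each term on the right is at most the number of patterns of $X$ on $T$. That number is less than $2^{|T|-1}$ by Lemma 2, a contradiction. ∎

**Proof of Theorem 1.**

*Statement 1.* Every failed round enlarges $B$, so each path needs at most $h+1$ rounds. Each round takes polynomial time by Lemmas 2–4.

The quantity in test (b) is a polynomial of degree at most $k-1$ in the random coefficients. Its coefficients are the moments of $\mu-\nu$ of degree less than $k$. If one of these is nonzero, the Schwartz–Zippel lemma bounds the probability of passing by $\delta/(n(h+1))$. By a union bound and Lemma 4, all returned measures are correct with probability at least $1-\delta$. Under Assumptions 1 and 2, their atoms give exactly the columns of $\mathbf R$.

*Statement 2.* Replace test (b) by a comparison of all moments of degree less than $k$.

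*Statement 3.* Define $\mu$ using fourth cumulants, so that moments of degree at most three are observed. When $c=1$, there are at most seven nonzero patterns on any four coordinates. The vote in Lemma 2 therefore gives all moments of degree four. Since $k(h,1)\le5$, the deterministic variant now recovers $\mu$.

If third cumulants are positive, define $\mu$ using them instead. The intersection of three intervals equals one of their pairwise intersections and is contained in the other two. Hence
$$\mu[x_ix_jx_l]=\min\{\mu[x_ix_j],\ \mu[x_ix_l],\ \mu[x_jx_l]\}.$$
This supplies the moments of degree three, and we continue as before. ∎

## Appendix B: Proofs from Section IV

**Proof of Theorem 5.** We construct $j$ paths and give each remaining path a private link. Both constructions use the following fact. For a proper subset $P$ of $[j]$, every $Z\subseteq P$ equals $J\cap P$ for equally many even and odd sets $J\subseteq[j]$.

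*Statement 1.* Take as columns the indicator vectors of the nonempty even subsets of $[j]$ in one matrix, and of the odd subsets in the other. Each of these paths has $2^{j-2}\le h$ links. The fact above shows that the marginals on proper subsets of $[j]$ agree.

*Statement 2.* Write $k=k(h,c)$. For $k\ge3$, minimality in (1) gives
$$h\ge2^{k-2},\qquad c\ge2^{k-3}/(k-1).$$
In all cases $h\ge2^{j-1}$.

We use the balanced Gray code theorem [17]. It states that the subsets of $[j]$ can be listed cyclically so that consecutive sets differ in one element, and the numbers of changes of any two elements differ by at most two. Each element then changes at most $2^j/j+2$ times. After taking symmetric differences with a fixed set, we may start the list at $\emptyset$.

All $j$ paths visit the same nodes $v_0,\dots,v_h$. Label the first $2^{j-1}$ stages by the even sets, in Gray code order. At stage $J$, the paths in $J$ share one link and every other path uses its own parallel link. In the remaining stages, all links are private. The second network is built in the same way from the odd sets.

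The two delay vectors have the form
$$\mathbf V^\pm=\mathbf G+\sum_{J:\ (-1)^{|J|}=\pm1}U_J\mathbf 1_J.\tag{4}$$
Here $\mathbf G$ has independent gamma coordinates of rate one and shape $a=h-2^{j-2}\ge h/2$. The marginals on proper subsets again agree. The column $\mathbf 1_{[j]}$ occurs in exactly one of the two networks.

It remains to bound the segment number. Two paths share at most $2^{j-2}$ links. This settles $k\le5$. It also settles $6\le k\le9$, where $2^{j-2}=2^{k-6}\le2^{k-3}/(k-1)$.

Let $k\ge10$. Each run of sets containing both $p$ and $q$ in the Gray code begins when $p$ or $q$ is inserted. So there are at most $2^j/j+2$ runs, and passing to a subsequence does not increase this number. Finally,
$$\frac{2^{k-3}}{k-1}-\frac{2^{k-4}}{k-4}=\frac{2^{k-4}(k-7)}{(k-1)(k-4)}\ge2,$$
so the number of runs is at most $c$. ∎

## Appendix C: Proofs from Section V

**Proof of Lemma 6.** Let $\varepsilon=\max_{|T|<k}|\rho[x^T]|$. Let $m_t$ be the largest value of $|\rho(Q)|$ over subcubes $Q$ that fix at most $t$ coordinates. We first prove three estimates.

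*(a) For any measure with at most $s$ atoms and any $L\ge2$, we have $\max_z|\rho(z)|\le s^{\lfloor\log_Ls\rfloor}m_{L\ln s}$.*

Let $|Q|$ denote the number of atoms in $Q$. Call $Q$ *admissible* if $|Q|\ge1$ and $Q$ fixes at most $L\ln(s/|Q|)$ coordinates. Fixing one more coordinate preserves admissibility if it leaves between $1$ and $(1-1/L)|Q|$ atoms.

We show by induction on $i\ge1$ that an atom $z$ of an admissible $Q$ with $|Q|<L^i$ satisfies $|\rho(z)|\le s^{i-1}m_{L\ln s}$. While some coordinate differs from $z$ on at least $|Q|/L$ atoms of $Q$, fix it to its value at $z$. When this process stops, every other atom of $Q$ lies in an admissible subcube $Q\cap\{x_l\ne z_l\}$ with fewer than $L^{i-1}$ atoms.

If $i=1$, there are no other atoms. If $i\ge2$, subtracting their masses from $\rho(Q)$ gives
$$|\rho(z)|\le\bigl(1+(s-1)s^{i-2}\bigr)m_{L\ln s}\le s^{i-1}m_{L\ln s}.$$
Apply this to the whole cube with $i=\lfloor\log_Ls\rfloor+1$.

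*(b) For any measure on $\{0,1\}^t$ with at most $s$ atoms, we have $\sum_z|\rho(z)|\le(2t+1)^{\lfloor\log_2s\rfloor}m_{\log_2s}$.*

This is clear for $s<2$. Otherwise, let $y$ be a coordinatewise majority point of the atoms. The $t$ half-cubes $\{x_l\ne y_l\}$ cover everything except $y$, and each contains at most $s/2$ atoms. By induction, the total absolute mass away from $y$ is at most
$$t(2t+1)^{\lfloor\log_2s\rfloor-1}m_{\log_2s}.$$
The value $|\rho(y)|$ is at most this quantity plus $m_0$. Adding the two bounds proves (b).

*(c) For a $k$-thin measure and an integer $t\ge1$, we have $m_t\le(2t)^t\varepsilon$.*

If $|T|\ge k$, some pattern on $T$ is absent. Formula (2) then gives $|\rho[x^T]|\le\sum_{Z\subsetneq T}|\rho[x^Z]|$. Since $\sum_{i<t}\binom ti(t-1)^i\le t^t$, induction yields $|\rho[x^T]|\le|T|^{|T|}\varepsilon$. Another use of (2) proves (c).

Now let $A(s)$ be the least constant such that $\max_z|\rho(z)|\le A(s)\varepsilon$ for all $k$-thin measures with at most $s$ atoms, in any dimension. Put $s_0=2^{30k}$.

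For $s=s_0$, apply (a) with $L=2^{\sqrt k}$. The subcubes that occur fix at most $t=2^{O(\sqrt k)}$ coordinates. Applying (b) to the marginals on those coordinates, and then (c), gives
$$A(s_0)\le s_0^{30\sqrt k}(2t+1)^{30k}(60k)^{30k}=2^{O(k^{3/2})}.$$

For $s>s_0$, apply (a) with $L=2\sqrt s$. A marginal on at most $L\ln s$ coordinates is $k$-thin and has at most $2^{k+1}\sqrt s\ln s\le s^{2/3}$ atoms. Thus $A(s)\le sA(s^{2/3})$. Iteration gives $A(s)\le s^3A(s_0)$. ∎

**Proof of Theorem 7.** Let $A=2^{Ck^{3/2}}(2h)^3$ be the constant from Lemma 6, and put $\varepsilon=\gamma/(5A)$.

*Estimating the cumulants.* We use Good's formula [18]. Take $k$ independent samples $\mathbf V^{(1)},\dots,\mathbf V^{(k)}$, let $\zeta=e^{2\pi\mathrm i/k}$, and set $Z_p=\sum_a\zeta^aV_p^{(a)}$. The joint cumulants of the $Z_p$ of orders less than $k$ vanish, because $\sum_a\zeta^{ai}=0$ for $0<i<k$. Hence
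$$\mathrm E[Z_{p_1}\cdots Z_{p_k}]=k\,\kappa(V_{p_1},\dots,V_{p_k}).$$
Centering $\mathbf V$ does not change $Z_p$. By Hölder's and Minkowski's inequalities, the product has second absolute moment at most $(k\sigma)^{2k}$.

Medians of means of the real parts therefore estimate all of the at most $n^k$ common cumulants within $\varepsilon$, with probability at least $1-\delta$, from
$$O\bigl(k^2(k\sigma)^{2k}\varepsilon^{-2}\log(n/\delta)\bigr)$$
samples. This is the stated bound. Assume from now on that all these estimates are accurate.

*Arbitrary signs.* Choose any matrix $\mathbf R'$ in the stated class, with link weights of magnitude at least $\gamma$, whose common cumulants match the estimates within $\varepsilon$. The true model is one such choice. Let $\mu'_p$ be the associated measures.

By Lemma 2 and (1), the supports of $\mu_p$ and $\mu_p'$ each have fewer than $2^{k-1}$ patterns on $k$ coordinates. Since $\min(h,2c)<2^{k-1}$, each also has at most $2^{k-1}t$ patterns on $t$ coordinates. So $\mu_p-\mu_p'$ is $k$-thin, with at most $2h$ atoms. By Lemma 6, its masses have magnitude at most $2A\varepsilon<\gamma$. The two supports are therefore equal.

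*Positive cumulants.* Here we add coordinates one at a time, as in [6], [9]. Every pattern of $X_p$ has marginal mass at least $\gamma$.

Suppose that the patterns on a coordinate set $I$ are known, starting from $I=\emptyset$, and that $q$ is the next coordinate. Choose $I'\subseteq I$ of size at most $h-1$ that distinguishes these patterns. Let $Y$ consist of the patterns on $I'$, each extended by both values of $x_q$. Then $|Y|\le2h$, and every measure on $Y$ is $k$-thin by Lemma 2 and (1).

Use linear programming to find a measure on $Y$ whose moments of degree less than $k$ match the estimates within $\varepsilon$. The true marginal is feasible. By Lemma 6, the solution differs from it by less than $\gamma/2$ at every point. Thresholding at $\gamma/2$ gives the patterns on $I'\cup\{q\}$, and hence those on $I\cup\{q\}$.

In total there are fewer than $n^2$ programs. Each has at most $2h$ variables and $2(h+1)^{k-1}$ inequalities. Only the cumulants that appear in these programs need to be estimated. ∎

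**Proof of Theorem 8.** A gamma variable $Y$ of shape $a$ and rate one satisfies
$$\mathrm Ee^{\lambda(Y-a)}\le e^{a\lambda^2}\qquad(|\lambda|\le1/2).\tag{5}$$
Taking $\lambda=\pm1/(2\sqrt h)$ shows that Theorem 7 applies with $\sigma=O(k\sqrt h)$ and $\gamma=1$. This gives the upper bound.

For the lower bound, use the networks (4), with $j=\max\{2,k-4\}$. Let $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ denote the Hellinger distance. Below, $C$ denotes absolute constants. We first show that
$$H(\mathbf V^+,\mathbf V^-)^2\le(Cj^2/h)^j.\tag{6}$$

*Step 1: Shifting a gamma density.* Let $g$ be the density of a gamma variable $Y$ of shape $a\ge25$, and put $b=a-1$. For $y>0$ and $v\ge0$,
$$\frac{g(y)}{g(y+v)}=e^v\Bigl(1+\frac vy\Bigr)^{-b}\le\exp\Bigl(v-\frac{bv}{y+v}\Bigr)\le\exp\frac{v(y+v-b)}b .$$
Also, $g'(y)=g(y)(b/y-1)$. If $Y'$ is gamma of shape $a-4$, then
$$\mathrm E(b/Y-1)^4=\frac{\Gamma(a-4)}{\Gamma(a)}\,\mathrm E(Y'-b)^4=O(a^{-2}).$$
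Cauchy–Schwarz and (5) now give $\int_0^\infty g'(y)^2/g(y+v)\,dy\le C/a$ for $0\le v\le\sqrt a$. Integrating the derivative and using Minkowski's inequality, we obtain
$$\chi(\tau)^2:=\int_0^\infty\frac{(g(x)-g(x-\tau))^2}{g(x)}\,dx\le\frac{C\tau^2}a\qquad(0\le\tau\le\sqrt a).$$

*Step 2: Interpolating between the networks.* A unit exponential variable is the sum of the points, or jumps, of a Poisson process with intensity $e^{-\tau}d\tau/\tau$. In each $U_J$, retain only the jumps in $[\eta,\sqrt a]$, where $\eta>0$. The sums in (4) become compound Poisson, with finite intensity measures $\Lambda_\pm$ of equal total mass. Here we include the zero jumps contributed by $J=\emptyset$.

Let $\Pi_\theta$ be the compound Poisson law with intensity $(1-\theta)\Lambda_++\theta\Lambda_-$. Put $G=g^{\otimes j}$ and $f_\theta=G*\Pi_\theta$. Differentiating the compound Poisson series gives $\partial_\theta f_\theta=-D*\Pi_\theta$, where
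$$D(x)=\bigl((\Lambda_+-\Lambda_-)*G\bigr)(x)=\int_\eta^{\sqrt a}\prod_{p=1}^j\bigl(g(x_p)-g(x_p-\tau)\bigr)\frac{e^{-\tau}}\tau\,d\tau .$$
The function $D$ vanishes outside the positive orthant, and $f_\theta$ is positive inside it. By Cauchy–Schwarz,
$$\frac{(D*\Pi_\theta)^2}{G*\Pi_\theta}\le\frac{D^2}{G}*\Pi_\theta .$$
Integrating over $x$ and $\theta$, and using Minkowski's inequality, gives
$$H(f_0,f_1)\le\frac12\Bigl\|\frac D{\sqrt G}\Bigr\|_2\le\int_0^{\sqrt a}\chi(\tau)^j\frac{e^{-\tau}}\tau\,d\tau\le(C/a)^{j/2}(j-1)!.$$

As $\eta\to0$, the truncated sums converge almost surely. After convolution with $G$, their densities converge in $L^1$, so the bound persists.

In either network, a jump larger than $\sqrt a$ occurs with probability at most $2^{j-1}e^{-\sqrt a}$. Restoring these jumps therefore moves each law by a squared Hellinger distance of at most
$$2^je^{-\sqrt a}\le2^j(2j)!/a^j .$$
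The triangle inequality and $a\ge h/2$ now prove (6).

*Step 3: Many copies.* Since $j\le\log_2h+2$, the distance $H$ in (6) is at most one for large $h$. Take $K=\lfloor n/j\rfloor$ disjoint copies of the construction, each independently even or odd with equal probability. Give the remaining paths private links.

With $N$ samples, the Bayes error $e$ for one copy satisfies the standard testing bound
$$e\ge\tfrac14(1-H^2/2)^{2N}\ge\tfrac14\exp(-2NH^2).$$
The posterior distribution factors over the copies, so no estimator succeeds with probability greater than $(1-e)^K$. Success probability $9/10$ forces $Ke\le1/8$, and hence $N\ge\ln(2K)/(2H^2)$.

Finally, $n\le2Kj\le(2K)^j$. Together with (6), this gives
$$N\ge\frac{\ln n}{2j}\Bigl(\frac h{Cj^2}\Bigr)^j\ge k^{-O(k)}h^{k-4}\ln n.\qquad∎$$
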